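# The Expressiveness of Constrained Edit State Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic edit similarities between strings are usually computed by finite state machines. Boyer, Gandrillon, Habrard, Pellerin and Sebban introduced constrained state machines (CSM), whose transitions may test the input string, and showed that they strictly generalize pair-Hidden Markov Models (pair-HMM). How far does this generalization go? We compare CSMs with the whole class of rational conditional distributions, that is, those computed by a transducer with nonnegative weights. We prove that a conditional distribution is rational if and only if it is defined by a CSM with a regular constraint, run on an input whose letters carry independent random tags. This extends the Elgot–Mezei theorem from functions to distributions. No constraint, even a non-computable one, can replace the tags in general. We give a decidable criterion for removing them, for distributions over edit scripts and for string distributions with bounded length change. Finally, CSMs without tags match the log-likelihood of any globally normalized transducer up to an arbitrarily small loss per letter, whereas pair-HMMs may do hardly better on a CSM than by ignoring the input.

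## 1 Introduction

In text processing and in molecular biology, the similarity of two strings $X$ and $Y$ is often measured by $-\log p(Y|X)$, where $p(Y|X)$ is the probability that a random edit process turns $X$ into $Y$. Many machines have been used to describe this process: memoryless transducers [16, 18], pair-HMMs [8], conditional transducers with several states [3], and transducers that inspect a bounded context [6]. The choice of machine determines which similarities can be learned.

In order to use background knowledge, Boyer et al. [5] let the transitions of a pair-HMM depend on constraints on the input. Their main theorem states that the resulting CSMs strictly generalize pair-HMMs, and their Proposition 1 shows that a regular constraint suffices for strictness. However, a conditional pair-HMM is a weak point of comparison, since its states evolve independently of the input. The natural benchmark is the class of all transducers with nonnegative weights, as used by Eisner [10]. Such a transducer may define a conditional distribution even though the weights leaving a state are not probabilities.

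For joint distributions, the weights can always be normalized state by state (see [1] for a recent treatment). The conditional case, which is our subject, is different, because the right normalization depends on the unread part of the input. Smith and Johnson [19] and Andor et al. [2] showed that local normalization then loses expressiveness, for every fixed amount of lookahead. The remedy noted in [2] is to let the local probabilities be arbitrary functions of the whole input, which is no longer a finite machine. A finite remedy is classical for deterministic outputs: by the theorem of Elgot and Mezei [11], a rational function is computed by a right-to-left pass followed by a left-to-right pass. There, the first pass only records which states can still lead to acceptance. For distributions it would have to record real vectors, of which there may be infinitely many.

Three questions thus remain: (i) what must be added to CSMs to obtain all rational conditional distributions, (ii) when this addition is unnecessary, and (iii) how large the gaps between the models are. For the first, we show that it is necessary and sufficient to be a one-state pair-HMM followed by a CSM with a regular constraint (Theorem 1). The idea is to replace the real vectors by unbiased random estimates that take finitely many values. Theorems 2 and 3 address the second question. Theorems 4 and 5 and Proposition 2 address the third, and strengthen both the inclusion and the strictness in the conditional case of the theorem of [5].

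Section 2 fixes the notations. Section 3 recalls CSMs and gives two lemmas. Section 4 proves the characterizations, and Section 5 the separations.

## 2 Definitions and Notations

Let $\Sigma$ be a finite alphabet with at least two letters, and $\lambda$ the empty string. An *edit operation* is a pair $(b|a)\neq(\lambda|\lambda)$ with $a,b\in\Sigma\cup\{\lambda\}$. It reads $a$ and writes $b$. It is an insertion if $a=\lambda$, a deletion if $b=\lambda$, and a substitution otherwise. An *edit script* $e$ is a finite sequence of operations. It reads a string $\mathrm{in}(e)$ and writes a string $\mathrm{out}(e)$. The input is denoted $X=x_1\cdots x_n$, and logarithms are in base 2.

**Definition 1** *A script distribution is a nonnegative function $P$ on scripts such that $\sum_{\mathrm{in}(e)=X}P(e)=1$ for every $X$. It induces the conditional distribution $p(Y|X)=\sum_{\mathrm{in}(e)=X,\ \mathrm{out}(e)=Y}P(e)$.*

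**Definition 2** *A weighted transducer with $m$ states consists of a row vector $\alpha$, an $m\times m$ matrix $M_o$ for each operation $o$, and a column vector $\beta$, all with nonnegative real entries. The weight of $e=o_1\cdots o_k$ is $\alpha M_e\beta$, where $M_e=M_{o_1}\cdots M_{o_k}$. Let $Z(X)$ be the total weight of the scripts reading $X$. If $Z(X)=1$ for every $X$, the weights form a script distribution. This distribution, and the conditional distribution it induces, are called rational.*

The weight of a script is a sum over paths. The weight $w(\omega)$ of a path $\omega$ includes its initial and final weights. We can assume that transducers are *trim*, meaning that every state lies on a path of positive weight. Put

$$I=\sum_{b\in\Sigma}M_{(b|\lambda)},\qquad I^*=\sum_{k\ge0}I^k,\qquad C_a=\sum_{b\in\Sigma\cup\{\lambda\}}M_{(b|a)},\qquad N_a=C_aI^*.$$

If the transducer is trim and $Z$ is finite, then $I^*$ is finite, because a positive multiple of each of its entries is bounded by some $Z(X)$. Writing $N_X=N_{x_1}\cdots N_{x_n}$, we have $Z(X)=\alpha I^*N_X\beta$.

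## 3 Constrained State Machines

### 3.1 General Framework

**Definition 3** *A constraint is a function $c(X,t)$, defined for $0\le t\le|X|$, with values in a finite set. It is regular if there are two deterministic finite automata, called left and right, with the following property. Let $l_t$ be the state of the left automaton after reading $x_1\cdots x_t$, and $r_t$ that of the right automaton after reading $x_n\cdots x_{t+1}$. Then $c(X,t)$ is a function of $(l_t,x_{t+1},r_{t+1})$ for $t<n$, and of $l_n$ for $t=n$.*

The values of $c$ stand for the mutually exclusive boolean functions of [5], and the constraints of the different states are gathered in one tuple. Regularity amounts to asking that each value be taken on a regular language of strings with a marked position.

**Definition 4** *A CSM consists of a finite set $Q$ of states, a constraint $c$, distributions $\pi(\cdot|\gamma)$ and $T(\cdot|q,\gamma)$ on $Q$ for each state $q$ and each value $\gamma$ of $c$, and nonnegative edit matrices $\delta_q$ such that*

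$$\forall a\in\Sigma,\qquad \sum_{b\in\Sigma\cup\{\lambda\}}\delta_q(b|a)+\sum_{b\in\Sigma}\delta_q(b|\lambda)=1.\tag{1}$$

*The CSM is regular if $c$ is regular. It is a (conditional) pair-HMM if $c$ is constant.*

The machine starts at position $t=0$, in a state drawn from $\pi(\cdot|c(X,0))$. In state $q$, it inserts $b$ with probability $\delta_q(b|\lambda)$. If $t<n$, it performs $(b|x_{t+1})$ and increases $t$ with probability $\delta_q(b|x_{t+1})$. If $t=n$, it stops whenever it does not insert. After each operation, the next state is drawn from $T(\cdot|q,c(X,t))$. We only consider machines that stop almost surely on every input.

Two conventions are added here to those of [5]. The stopping rule, taken from [16], makes $p(\cdot|X)$ sum to one. The dependence of $\pi$ on $c(X,0)$ does not change the conditional distributions that CSMs, or regular CSMs, define on nonempty inputs. Indeed, a machine with a fixed initial state can delete $x_1$, and then produce by insertions what should have been written so far.

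**Definition 5** *A tagger is a one-state pair-HMM that replaces each letter $a$ by $(a,z)$, where the tags $z$ are drawn independently from a fixed distribution on a finite set $\Omega$. A tagged CSM is a tagger followed by a regular CSM with input alphabet $\Sigma\times\Omega$ and output alphabet $\Sigma$. Its script distribution is obtained by erasing the tags.*

We denote by $\mathsf{HMM}$, $\mathsf{REG}$, $\mathsf{CSM}$ and $\mathsf{TAG}$ the classes of conditional distributions defined by pair-HMMs, regular CSMs, arbitrary CSMs and tagged CSMs. The class of rational conditional distributions is $\mathsf{RAT}$.

### 3.2 Moving the Operations to the Arcs

An *arc machine* has finitely many states, a constraint $c$, and an initial distribution depending on $c(X,0)$. In state $s$ at position $t$, it draws a *move*. A move is a legal operation together with a next state, or a stop if $t=n$. Its law depends on $s$, on $c(X,t)$, and on $x_{t+1}$ (an end symbol if $t=n$).

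**Lemma 1** *CSMs and arc machines define the same script distributions. The conversions change the constraint at most by adding $x_{t+1}$ to its value, and an arc machine with $m$ states gives a CSM with $(2|\Sigma|+1)m$ states. If the constraint is regular, the script distribution is rational.*

**Proof 1** To simulate a CSM, an arc machine remembers the state that performed the last operation, or that no operation has been performed. One move draws the next state from $T$ (or $\pi$) and then the action of that state.

Conversely, consider the $2|\Sigma|+1$ instructions "insert $b$", for $b\in\Sigma$, and "replace the next letter by $b$", for $b\in\Sigma\cup\{\lambda\}$. The CSM has a state $(d,s)$ for each instruction $d$ and each state $s$ of the arc machine. Its edit matrix executes $d$ with probability one, so (1) holds. Its outgoing transition draws the next move of the arc machine from $s$. A stop is encoded by a replacement instruction, which stops the CSM since $t=n$. The distribution $\pi$ draws the initial state and the first move.

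Suppose now that the constraint is regular. Call $(l_t,x_{t+1},r_{t+1})$, or $(l_n,\mathrm{end})$, a *context*. For each $X$, exactly one sequence of contexts agrees with $X$ and with the initial states and transitions of the two automata. This agreement is checked on the first context and on consecutive pairs. Take as states of a transducer the pairs (state, context). Insertions keep the context, and the other operations lead to every compatible next context. Give the initial states, arcs and final states the probabilities of the corresponding starts, moves and stops. Paths then correspond to runs, with the same weights. □

### 3.3 Turning Weights into Probabilities

The next lemma is a variant of weight pushing, also known as Doob's transform. The usual version has one vector per position. We need two.

Fix a weighted transducer and an input $X$. Let $h_0,\dots,h_n$ and $H_0,\dots,H_n$ be nonnegative column vectors such that

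$$\alpha h_0=1,\qquad H_t=IH_t+C_{x_{t+1}}h_{t+1}\quad(t<n),\qquad h_n=H_n=IH_n+\beta.\tag{2}$$

Consider the process that starts in $q$ with probability $\alpha(q)h_0(q)$. From $q$ at position $t$, it moves to $q'$ by an insertion $o$, moves to $q'$ by an operation $o$ reading $x_{t+1}$, or stops (if $t=n$), with respective probabilities

$$\frac{M_o(q,q')H_t(q')}{H_t(q)},\qquad \frac{M_o(q,q')h_{t+1}(q')}{H_t(q)},\qquad \frac{\beta(q)}{H_n(q)}.\tag{3}$$

By (2), these sum to one when $H_t(q)>0$. When $H_t(q)=0$, the process deletes the next letter, or stops if there is none.

**Lemma 2** *Let $\omega$ be a path of positive weight reading $X$, and let $q_t$ be the state in which it enters position $t$. Then $h_n(q_n)>0$, and $h_{t+1}(q_{t+1})>0$ implies $H_t(q_t)>0$. If all the $h_t(q_t)$ are positive, the process follows $\omega$ and stops with probability*

$$w(\omega)\prod_{t<n}\frac{h_t(q_t)}{H_t(q_t)}.$$

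*In particular, if $h_t=H_t$ for all $t$, this probability is $w(\omega)$ for every such path.*

**Proof 2** Go backwards through the part of $\omega$ at position $t$, starting from the positive final weight if $t=n$, and from $h_{t+1}(q_{t+1})>0$ otherwise. By (2), $H_t$ is positive at each state met. The probabilities (3) of the moves made from position $t$ then telescope. They give the product of the weights used, times $h_{t+1}(q_{t+1})/H_t(q_t)$ if $t<n$, and times $1/H_n(q_n)$ if $t=n$. Multiplying these terms and $\alpha(q_0)h_0(q_0)$ gives the formula. If $h_t=H_t$ for all $t$, the positivity hypothesis holds by backward induction. □

## 4 Expressiveness of CSMs vs Weighted Transducers

### 4.1 Machines with Tags

We now state the main result.

**Theorem 1** *A script distribution is rational if and only if it is defined by a tagged CSM. In particular, $\mathsf{TAG}=\mathsf{RAT}$. For a transducer with $m$ states, the CSM can be chosen with at most $(2|\Sigma|+1)m$ states, a one-state left automaton, and a right automaton with at most $1+\binom{m}{\lfloor m/2\rfloor}$ states.*

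The proof borrows three ideas. Intersecting an invariant subspace with the nonnegative orthant, so as to obtain finitely many generators, is used by Sokolova and Woracek [20]. Reversing a probabilistic automaton through the vertices of an invariant polytope goes back to Nasu and Honda [15]. The representation of a Markov chain by random maps is found in Davis [7]. What remains to be shown is that the errors made by normalizing with random vertices cancel exactly, on every path.

**Proof 3** The second stage of a tagged CSM is rational by Lemma 1. Setting $M_{(b|a)}=\sum_z\Pr(z)M_{(b|(a,z))}$ for $a\in\Sigma$, and keeping the insertion matrices, gives a transducer for the tagged CSM.

Conversely, take a trim transducer with $Z=1$.

*An invariant polytope.* Let

$$\mathcal P=\{v\in\mathbb R_{\ge0}^m:\ \alpha I^*N_Uv=1\ \text{ for all }U\in\Sigma^*\}.$$

This set contains $\beta$, and $N_a\mathcal P\subseteq\mathcal P$ for every letter $a$. It is the intersection of an affine subspace with the orthant. It is bounded, since by trimness each coordinate has a positive coefficient in one of the nonnegative rows $\alpha I^*N_U$. Hence $\mathcal P$ is a polytope.

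If $v\ne v'$ are in $\mathcal P$ and the support of $v'$ is contained in that of $v$, then $v\pm\varepsilon(v-v')\in\mathcal P$ for small $\varepsilon$, so $v$ is not a vertex. Distinct vertices therefore have incomparable supports. By Sperner's theorem, there are at most $\binom m{\lfloor m/2\rfloor}$ vertices.

Let $R$ consist of the vertices and $\beta$. For $v'\in R$ and $a\in\Sigma$, choose a distribution $K(\cdot|v',a)$ on $R$ such that

$$N_av'=\sum_{v\in R}K(v|v',a)\,v.\tag{4}$$

*The tags and the constraint.* A tag is a map $z:R\times\Sigma\to R$ whose values $z(v',a)$ are independent, with laws $K(\cdot|v',a)$. Maps of probability zero are discarded. The right automaton has state set $R$. On the input $(x_1,z_1)\cdots(x_n,z_n)$, it computes

$$v_n=\beta,\qquad v_t=z_{t+1}(v_{t+1},x_{t+1}).$$

For fixed $X$, the law of $v_t$ given $v_{t+1},\dots,v_n$ is $K(\cdot|v_{t+1},x_{t+1})$.

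*The machine.* Put

$$h_t=I^*v_t,\qquad H_t=I^*N_{x_{t+1}}v_{t+1}\quad(t<n),\qquad H_n=h_n.$$

We have $\alpha h_0=1$ because $v_0\in\mathcal P$. The other equations in (2) follow from $I^*=\mathrm{Id}+II^*$ and $N_a=C_aI^*$. The initial law and the moves (3) depend only on the next tagged letter and on $v_{t+1}$, or on the input being exhausted. So they define an arc machine with $m$ states and a regular constraint. Moreover, (4) gives

$$\mathbb E[h_t\mid v_{t+1},\dots,v_n]=H_t\qquad(t<n).\tag{5}$$

*Averaging over the tags.* Fix a path $\omega$ of positive weight reading $X$, with states $q_t$ as in Lemma 2. For $t<n$, let $\xi_t=h_t(q_t)/H_t(q_t)$, with $\xi_t=0$ if the denominator vanishes. This is a function of $v_t$ and $v_{t+1}$. Given the tags, the machine follows $\omega$ with probability at least $w(\omega)\xi_0\cdots\xi_{n-1}$. This is Lemma 2 if all factors are positive, and is trivial otherwise.

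Suppose that $\xi_{t+1}\cdots\xi_{n-1}>0$, an empty product being 1. Then $h_{t+1}(q_{t+1})>0$, so $H_t(q_t)>0$ by Lemma 2. Equation (5) now gives $\mathbb E[\xi_t\mid v_{t+1},\dots,v_n]=1$. Consequently,

$$\mathbb E[\xi_t\,\xi_{t+1}\cdots\xi_{n-1}]=\mathbb E[\xi_{t+1}\cdots\xi_{n-1}]\qquad(t<n),$$

and so $\mathbb E[\xi_0\cdots\xi_{n-1}]=1$.

Each path reading $X$ is thus followed with probability at least its weight. These events are disjoint, and the weights sum to $Z(X)=1$. Hence equality holds for every path, and the machine stops almost surely on every tagged input. Lemma 1 turns it into the required CSM. □

The right automaton has exponential size. As in the case of functions, this cannot be avoided.

**Proposition 1** *For every $k$, there is a rational conditional distribution over $\{0,1,\#\}$, given by $O(k)$ states, for which every tagged CSM has a right automaton with at least $2^k$ states.*

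**Proof 4** Let the output be $d^j$ if the input is $1^i\#^jV$, where $1\le i\le k$, $j\ge1$, and $V\in\{0,1\}^*$ has an $i$-th letter equal to $d$. Let it be $\lambda$ on all other inputs. A deterministic automaton with $O(k)$ states distinguishes the cases $d=0$, $d=1$ and "other". Three copies of it, each accepting one case and writing the corresponding output on the symbols $\#$, form a transducer for this function.

Take a tagged CSM for it, in arc form, and give all letters the same tag of positive probability. The output must still be correct almost surely. If the right automaton has fewer than $2^k$ states, two strings $V\ne V'$ in $\{0,1\}^k$ lead it to the same state. Choose $i$ where they differ.

Up to the reading of the last $\#$, the runs on $1^i\#^jV$ and $1^i\#^jV'$ have the same law. What they have written is a prefix of both $0^j$ and $1^j$, so it is empty. The law of the remaining output on $V$ depends only on the states of the machine and of the left automaton. There are finitely many such pairs, but this output must have length $j$, which is arbitrary. This is a contradiction. □

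### 4.2 Machines without Tags

We turn to the original CSMs. For a script distribution $P$, let

$$P\langle e,W\rangle=\sum_{\mathrm{in}(e')=W}P(ee')$$

be the probability that the script begins with $e$ when the input is $\mathrm{in}(e)W$.

**Theorem 2** *For a script distribution $P$, the following are equivalent.*

1. *$P$ is defined by a regular CSM.*
2. *$P$ is rational and is defined by a CSM with an arbitrary constraint.*
3. *$P$ is rational and, for every $e$, the set $\{P\langle e,W\rangle:W\in\Sigma^*\}$ is finite.*

*These conditions are decidable from a transducer for $P$ with weights in $\mathbb Q$.*

For the last claim we use a result of Jacob [12] and of Mandel and Simon [14] (see [4, Chapter 9]): given vectors $f,g$ and matrices $N_a$ over $\mathbb Q$, it is decidable whether $\{fN_Wg:W\in\Sigma^*\}$ is finite.

**Proof 5** Condition 1 implies condition 2 by Lemma 1. In an arc machine, $P\langle e,W\rangle$ depends on $W$ only through its first letter, if any, and the values of the constraint at positions $0,\dots,|\mathrm{in}(e)|$. So condition 2 implies condition 3.

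Assume condition 3 and take a trim transducer for $P$. Put $g_W=I^*N_W\beta$, so that

$$P\langle e,W\rangle=\alpha M_e\,g_W,\qquad g_{aW}=I^*C_a\,g_W.$$

Let $\mathcal V$ be the space spanned by the rows $\alpha M_e$. It is invariant under each $M_o$ and, being closed, under $I^*$. Write $W\equiv W'$ if $fg_W=fg_{W'}$ for all $f\in\mathcal V$. Since $\mathcal V$ has a finite basis of rows $\alpha M_e$, condition 3 shows that $\equiv$ has finitely many classes. By invariance, $W\equiv W'$ implies $aW\equiv aW'$. The class of the unread suffix is therefore computed by a right automaton.

The cone $\mathcal V\cap\mathbb R_{\ge0}^m$ is polyhedral, so it is generated by the rows of a finite matrix $F$. It contains $\alpha$ and is invariant under each $M_o$. Hence there are nonnegative $\alpha'$ and $M'_o$ with

$$\alpha=\alpha'F,\qquad FM_o=M'_oF.$$

With $\beta'=F\beta$, we get $\alpha'M'_e\beta'=\alpha M_e\beta$, so this is another transducer for $P$. The vectors $h_t=H_t=Fg_{x_{t+1}\cdots x_n}$ satisfy (2) for the new transducer, and depend only on the class of $x_{t+1}\cdots x_n$. The moves (3) thus define an arc machine with a regular constraint. By Lemma 2 it defines $P$, and Lemma 1 gives condition 1.

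Finally, one can compute $I^*=(\mathrm{Id}-I)^{-1}$ and a basis $\alpha M_{e_1},\dots,\alpha M_{e_d}$ of $\mathcal V$. Condition 3 holds if and only if each set $\{\alpha M_{e_i}I^*N_W\beta:W\in\Sigma^*\}$ is finite, which is decidable. □

In [5], strictness is inferred from the non-regularity of a constraint. Such a constraint may, however, have no effect on the distribution. Theorem 2 gives the exact alternative: either a regular CSM defines the same script distribution, or no weighted transducer has these script weights.

There is also a criterion on $p(Y|X)$ alone. Say that $p$ has *bounded length change* if, for some $D$, $p(Y|X)>0$ implies $\big||Y|-|X|\big|\le D$. Let $p(U\Sigma^*|X)$ be the probability that the output begins with $U$.

**Theorem 3** *Let $p$ have bounded length change. Then $p\in\mathsf{REG}$ if and only if $p$ is rational and, for every string $U$, the set $\{p(U\Sigma^*|X):X\in\Sigma^*\}$ is finite. This is decidable from $D$ and a transducer for $p$ with weights in $\mathbb Q$.*

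**Proof 6** The *lead* of a path is the number of letters written minus the number read. An *initial path* starts in a state of positive initial weight and uses arcs of positive weight. In a trim transducer for $p$, all initial paths to a state $q$ can be completed by one fixed path from $q$. Their leads are therefore bounded in absolute value by some $B$.

Let $p\in\mathsf{REG}$. It is rational by Lemma 1. Apply the previous remark to the trim part of the transducer built there, which contains every partial run of positive probability. After reading $|U|+B$ letters, the machine has written at least $|U|$ letters. So for $|X|\ge|U|+B$, the value $p(U\Sigma^*|X)$ depends only on the first $|U|+B$ letters and constraint values. It therefore takes finitely many values.

For the converse, we adapt the classical synchronization of length-preserving relations [9]. Call a script *canonical* if it consists of substitutions followed only by insertions or only by deletions. Each pair of strings has exactly one canonical script. Let $P(e)=p(\mathrm{out}(e)|\mathrm{in}(e))$ if $e$ is canonical, and $P(e)=0$ otherwise. We first show that $P$ is rational whenever $p$ is.

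Take a trim transducer for $p$. For canonical $e$, let $G_{q,U,V}(e)$ be the total weight, final weight included, of the paths from $q$ that read $U\,\mathrm{in}(e)$ and write $V\,\mathrm{out}(e)$. Let it be zero on other scripts. Call $(q,U,V)$ *admissible* if $|U|-|V|$ is the lead of an initial path to $q$. In that case, $G_{q,U,V}(e)>0$ implies $\big||\mathrm{out}(e)|-|\mathrm{in}(e)|\big|\le D$.

Let $\mathcal G$ consist of the functions $G_{q,U,V}$ with $(q,U,V)$ admissible and $U$ or $V$ empty, together with the indicator function of each script of length at most $D$. This family is finite. We claim that, for $G\in\mathcal G$ and any operation $o$, the function $e\mapsto G(oe)$ is a nonnegative combination of members of $\mathcal G$. This is clear for the indicators. For $G=G_{q,U,V}$ there are two cases.

- If $o$ is an insertion or a deletion, $G(oe)>0$ forces all operations of $oe$ to be of that kind. Then $oe$ has length at most $D$, and the indicators suffice.
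- If $o=(b|a)$ is a substitution, the function is $G_{q,Ua,Vb}$. As long as both strings in the index are nonempty, expand according to the first arc of the path. This shortens at least one string and preserves admissibility, so it ends with members of $\mathcal G$.

Take these coefficients as matrices $M_o$, and the values on the empty script as final weights. Since $P=\sum_q\alpha(q)G_{q,\lambda,\lambda}$, this effectively gives a transducer for $P$.

If $e$ contains an insertion or a deletion, then $P\langle e,W\rangle=0$ for $|W|>D$. Otherwise, $P\langle e,W\rangle=p(\mathrm{out}(e)\Sigma^*\,|\,\mathrm{in}(e)W)$. So the finiteness hypothesis implies condition 3 of Theorem 2 for $P$. That condition implies $p\in\mathsf{REG}$, which implies the finiteness hypothesis. The three are thus equivalent, and Theorem 2 decides them. □

### 4.3 Globally Normalized Models

Any weighted transducer with $0<Z(X)<\infty$ for all $X$ defines a conditional distribution after division by $Z(X)$. These *globally normalized* distributions include $\mathsf{RAT}$, the conditionals of joint pair-HMMs, and linear-chain conditional random fields [13] with bounded-window features. The original CSMs come arbitrarily close to all of them in log-likelihood per letter.

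**Theorem 4** *Let $p$ be the globally normalized distribution of a transducer with $m$ states, and let $L\ge1$. There is a regular CSM, whose constraint gives only $t\bmod L$ and the next $L$ letters, whose distribution $p'$ satisfies*

$$p'(Y|X)\ \ge\ m^{-1-|X|/L}\,p(Y|X)\qquad\text{for all }X,Y.$$

**Proof 7** Assume the transducer trim, and let $k=\lfloor n/L\rfloor$. Cut each path just after the arcs reading $x_L,x_{2L},\dots,x_{kL}$. Let $s_0$ be its first state and $s_1,\dots,s_k$ the states at the cuts. Under the law $w(\omega)/Z(X)$, and given these states, the $k+1$ pieces are independent. Each has probability proportional to its weight.

Our arc machine draws $s_0$ uniformly. At the start of block $i\le k$, it draws $s_i$ uniformly and stores it. Inside the block it uses the moves (3) with

$$h_t=H_t=(I^*C_{x_{t+1}})\cdots(I^*C_{x_{iL}})\,\mathbf 1_{s_i},$$

where $\mathbf 1_{s_i}$ is the unit vector of $s_i$ and serves as $h_{iL}$ for the last move. In the final block it uses $h_t=H_t=I^*N_{x_{t+1}\cdots x_n}\beta$. The constraint and $s_i$ determine all these vectors. If the current state has entry zero at the start of a block, the machine deletes the rest of the input and stops.

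Otherwise, the telescoping of Lemma 2 shows that the piece is drawn from its conditional law. In particular, the machine stops almost surely. A path of positive weight receives at least $m^{-k-1}$ times its conditional probability given $s_0,\dots,s_k$, hence at least $m^{-k-1}w(\omega)/Z(X)$. Summing over the paths that write $Y$ proves the claim. □

## 5 Separation Results

### 5.1 Constraints vs Tags

Theorem 2 does not rule out that a CSM reproduces every rational $p(Y|X)$ by using other edit scripts. An arbitrary constraint could, for instance, let it compute for a long time before writing anything. We now exclude this.

**Theorem 5** *There is a length-preserving rational conditional distribution, given by two states, that no CSM defines, whatever its constraint.*

The counting argument is inspired by rectilinear Steiner arborescences [17], where reaching $n$ points of an antidiagonal by monotone paths takes total length of order $n\log n$.

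**Proof 8** Fix two letters $a\ne b$. Take states 1 and 2, with $\alpha=(1,1)$ and $\beta=(0,1)^\top$. On any input letter, there is a loop on 1 writing $a$ with weight 1, an arc from 1 to 2 writing $b$ with weight $1/2$, and a loop on 2 writing $a$ with weight $1/2$. On an input of length $n$, the output

$$Y_j=a^jba^{n-1-j}\qquad(0\le j<n)$$

has weight $2^{j-n}$, and $a^n$ has weight $2^{-n}$. These weights sum to one.

Suppose that an arc machine with state set $S$ defines this distribution. Its constraint has finitely many values, so its positive initial and move probabilities are at least some $\eta>0$, independently of the input. Put $\Delta=1+\log(1/\eta)$. Fix an input of length $n$, and call *nodes* the $\nu=|S|(n+1)$ pairs (position, state).

Every node reached with positive probability has a continuation that stops, and all outputs have length $n$. Hence all partial runs of positive probability that reach a node $u$ have written the same number $\ell(u)$ of letters. Let $\mu(u)$ be the probability of visiting $u$ before any $b$ is written. When $\mu(u)>0$, put

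$$\varphi(u)=\ell(u)-\log\mu(u).$$

A starting node has $\varphi\le\Delta$. A move of positive probability from $u$ to $u'$ that does not write $b$ gives $\mu(u')\ge\eta\mu(u)$, and so $\varphi(u')\le\varphi(u)+\Delta$.

Fix $j$. The probability of visiting, before any $b$, some node with $\mu(u)<2^{j-n}/\nu$ is less than $2^{j-n}$. So some run of positive probability writes $Y_j$ and visits no such node before its $b$. Let $\rho_j$ be the sequence of its nodes before the $b$. Each node $u$ of $\rho_j$ has $\ell(u)\le j$ and $-\log\mu(u)\le n-j+\log\nu$. Equivalently,

$$\ell(u)\ \le\ j\ \le\ \ell(u)+n-\varphi(u)+\log\nu.\tag{6}$$

The last node $u$ of $\rho_j$ has $\ell(u)=j$ and a move of positive probability writing $b$. The only output beginning with $a^jb$ is $Y_j$, so $\eta\mu(u)\le2^{j-n}$. This gives $\varphi(u)>n-\Delta$.

Along $\rho_j$, the function $\varphi$ thus goes from at most $\Delta$ to more than $n-\Delta$, with increases of at most $\Delta$. Therefore $\rho_j$ meets each of the disjoint sets

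$$B_i=\{u:\ n-(i+1)\Delta<\varphi(u)\le n-i\Delta\},\qquad 1\le i\le n/\Delta-2.$$

By (6), a node of $B_i$ belongs to at most $(i+1)\Delta+\log\nu+1$ of the $n$ sequences $\rho_j$. Hence

$$|S|(n+1)\ \ge\ \sum_i|B_i|\ \ge\sum_{1\le i\le n/\Delta-2}\frac{n}{(i+1)\Delta+\log\nu+1}\ \ge\ \frac n\Delta\big(\ln n-\ln\ln n-O(1)\big).$$

This is false for large $n$. □

### 5.2 CSMs vs pair-HMMs

Proposition 1 of [5] shows that no pair-HMM maps $a$ to $aa$ and $b$ to $bb$ with certainty. A development of this example gives an exponential gap. Let $f_k(X)=x_1^kx_2^k\cdots x_n^k$.

**Proposition 2** *The function $f_k$ is computed with probability one by a CSM whose constraint is the next letter. Every pair-HMM, with any number of states, satisfies*

$$\frac1{|\Sigma|^n}\sum_{X\in\Sigma^n}p(f_k(X)|X)\ \le\ |\Sigma|^{-n}\,(3k|\Sigma|)^{n/k}.$$

A pair-HMM that guesses the letters of $X$ uniformly achieves $|\Sigma|^{-n}$. The exponent is therefore asymptotically optimal as $k$ grows. In particular, Theorem 4 has no analogue for pair-HMMs.

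**Proof 9** An arc machine inserts $k-1$ copies of the next letter and then copies it. Lemma 1 gives the CSM.

In a pair-HMM, neither the transitions nor the insertion probabilities depend on the input. For each step that reads a letter, we can draw in advance what would be written for every possible letter. All random choices can thus be made independently of $X\in\Sigma^n$. Fix these choices. It suffices to bound by $(3k|\Sigma|)^{n/k}$ the number of inputs $X$ that produce $f_k(X)$.

The inserted letters form a fixed string $V$. For such an input, $V$ is obtained from $f_k(X)$ by erasing at most $n$ letters. Let $d_i$ be the number erased in the first $i$ blocks $x_1^k,\dots,x_i^k$, and let $s_i=\lfloor d_i/k\rfloor$. Then $s_0=0$ and $s_i-s_{i-1}\in\{0,1\}$. The set $J=\{i:s_i>s_{i-1}\}$ has at most $n/k$ elements, and it determines all the $s_i$.

What remains of block $i$ occupies the positions $k(i-1)-d_{i-1}+1$ to $ki-d_i$ of $V$. If $i\notin J$, both $d_{i-1}$ and $d_i$ lie between $ks_i$ and $ks_i+k-1$. This range of positions then contains $k(i-1-s_i)+1$, so $x_i$ is the letter of $V$ at that position.

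Thus $X$ is determined by $J$ and the letters $x_i$ for $i\in J$. The number of possibilities is at most

$$|\Sigma|^{n/k}\sum_{j\le n/k}\binom nj\ \le\ |\Sigma|^{n/k}\,k^{n/k}\Big(1+\frac1k\Big)^n\ \le\ (3k|\Sigma|)^{n/k}.\qquad\square$$

### 5.3 The Resulting Hierarchy

We can now settle all inclusions between the five classes.

**Corollary 1** *We have*

$$\mathsf{HMM}\subsetneq\mathsf{REG}\subsetneq\mathsf{CSM}\cap\mathsf{RAT},\qquad \mathsf{TAG}=\mathsf{RAT},$$

*and neither of $\mathsf{CSM}$ and $\mathsf{RAT}$ contains the other.*

**Proof 10** The inclusions follow from the definitions and Lemma 1, and the equality is Theorem 1. The first inclusion is strict by Proposition 2 with $k$ large. Theorem 5 gives $\mathsf{RAT}\not\subseteq\mathsf{CSM}$.

With a constraint that locates the middle of the input, a CSM writes $a^{\lfloor n/2\rfloor}b^{\lceil n/2\rceil}$. These strings form a non-regular language, whereas the outputs of positive weight of a transducer form a regular one. So $\mathsf{CSM}\not\subseteq\mathsf{RAT}$.

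Finally, let $p(b^n|X)=2^{-n}$ and $p(a^n|X)=1-2^{-n}$ for $n\ge1$, with $p(\lambda|\lambda)=1$. One state gives the first weight. The transducer of Proof 8, with $b$ replaced by $a$ and $\alpha=(1,0)$, gives the second. So $p$ is rational. By Theorem 3 it is not in $\mathsf{REG}$, since $p(b\Sigma^*|X)=2^{-n}$.

However, a CSM that locates the middle defines $p$. It deletes the first $\lfloor n/2\rfloor$ letters, and at each of them keeps a flag alive with probability $1/4$. If $n$ is odd, it keeps the flag alive with probability $1/2$ at the middle letter and writes one letter. It then writes two letters for each remaining input letter. The letters written are $b$ if the flag has survived, and $a$ otherwise. □

## 6 Conclusion

The theorem of Boyer et al. places CSMs strictly above pair-HMMs. We have shown that regular CSMs, once their input carries independent tags, define exactly the rational conditional distributions. Without tags they still approach every globally normalized transducer in log-likelihood per letter, although no choice of constraint makes the simulation exact in general. Exact simulation by a regular CSM is governed by a decidable finiteness condition, both for script distributions and for string distributions with bounded length change. We leave open whether membership in $\mathsf{REG}$ is decidable when the length change is unbounded. Another perspective is to learn the tag distribution together with the edit matrices.
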